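\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf Lack of Null Controllability for Stochastic Plate Equations with Analytic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The refined stochastic plate equation is exactly controllable when boundary controls are supplemented by controls acting on its diffusion terms everywhere. We ask whether boundary controls alone can at least bring the plate to rest. For deterministic, time-independent, analytic coefficients and a multiplicative noise that is not identically zero, we prove that no nonzero state can be driven to rest, at any time and in any dimension. This covers both the classical and the refined model, and includes arbitrarily small constant noise. The cause is a local backward uniqueness theorem without boundary conditions, which also allows a class of random coefficients and gives the lower bound $\exp(-\exp(e^{Kt}))$ for the decay. For constant coefficients without a first order term, boundary controls attain this triple exponential rate, up to the value of $K$, and give approximate controllability at any time. Analyticity cannot be weakened to smoothness: the classical equation without lower order drift is null controllable from the boundary for a dense set of smooth, time-dependent noise coefficients.
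\end{abstract}

\section{Introduction}

Let $W$ be a real standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\{\cF_t\}_{t\ge0}$ be its augmented natural filtration. For a Hilbert space $H$ and an interval $I$, we use the usual spaces $L^2_{\cF_t}(\Omega;H)$ of random variables and $L^2_{\mathbb F}(I;H)$, $L^\infty_{\mathbb F}(I;H)$, $C_{\mathbb F}(I;L^2(\Omega;H))$ of adapted processes (see \cite{LZbook}). Let $G\subset\R^n$, $n\ge1$, be a bounded connected open set whose boundary $\Gamma$ is of class $C^4$, with outward normal $\nu$. We write $B_R(x_0)$ for the open ball in $\R^n$ and $\mathbb D_R(x_0)$ for the open polydisc in $\mathbb C^n$ with center $x_0$ and radius $R$.

We study the control system
\begin{equation}\label{sys}
\left\{
\begin{alignedat}{2}
&dy=\hat y\,dt+(a_3y+f)\,dW(t)&&\quad\text{in }(0,T)\times G,\\
&d\hat y+\Delta^2y\,dt=(a_1y+a_2\cdot\nabla y+a_5g)\,dt+(a_4y+g)\,dW(t)&&\quad\text{in }(0,T)\times G,\\
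&y=h_1,\quad \partial_\nu y=h_2&&\quad\text{on }(0,T)\times\Gamma,\\
&(y(0),\hat y(0))=(y_0,\hat y_0)&&\quad\text{in }G.
\end{alignedat}\right.
\end{equation}
As in L\"u and Wang \cite{LW}, all data are real, and the coefficients are bounded adapted processes with values in $W^{1,\infty}(G)$ for $a_1,a_3,a_4$, in $W^{2,\infty}(G;\R^n)$ for $a_2$, and in $W^{3,\infty}(G)$ for $a_5$. The controls $f,g,h_1,h_2$ are square integrable adapted processes with values in $H^{-1}(G)$, $(H^3(G)\cap H^2_0(G))^*$, $L^2(\Gamma)$ and $H^{-1}(\Gamma)$, respectively. For $a_3=0$ and $f=0$ one has $\hat y=y_t$, and \eqref{sys} is the classical stochastic plate equation, which models panels under random aerodynamic loads \cite{CM}.

It is shown in \cite{LW} that \eqref{sys} has a unique transposition solution with values in $H^{-1}(G)\times(H^3(G)\cap H^2_0(G))^*$, and that it is exactly controllable at every time. It is also shown there that exact controllability requires $f$ and $g$ to act on all of $G$. That obstruction comes from a specially chosen random target, so it says nothing about the more basic task of stopping the vibrations. This leads to the following question.

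\medskip
\emph{Can a stochastic plate be brought to rest by boundary controls, or by controls that leave some part of the plate untouched?}
\medskip

Where $f$ and $g$ vanish, the equations read
\begin{equation}\label{loc}
dy=\hat y\,dt+a_3y\,dW(t),\qquad
d\hat y+\Delta^2y\,dt=(a_1y+a_2\cdot\nabla y)\,dt+a_4y\,dW(t).
\end{equation}

\begin{definition}
Let $O\subset G$ be an open set in which the coefficients are smooth in $x$, and let $m\in\mathbb N$. A \emph{trajectory of order $m$ in $I\times O$} is a pair $Y=(y,\hat y)$ of elements of $C_{\mathbb F}(I;L^2(\Omega;H^{-m}(O)))$ that satisfies \eqref{loc} when tested against any function in $C_c^\infty(O)$. No boundary condition is imposed. A trajectory in $I\times G$ has \emph{finite energy} if $Y\in C_{\mathbb F}(I;L^2(\Omega;\cX))$, where $\cX=H^2(G)\times L^2(G)$.
\end{definition}

Transposition solutions are limits of weak solutions with regular data, so they satisfy the equations in \eqref{sys} in the sense of distributions. They are therefore trajectories of order $3$ in any such $O$ on which $f=g=0$. Conversely, a finite energy trajectory is the unique finite energy solution of \eqref{sys} with $f=g=0$ and with its own traces as boundary controls. These controls are adapted and mean square continuous in $H^{3/2}(\Gamma)\times H^{1/2}(\Gamma)$. Our positive results are stated in terms of such trajectories.

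\begin{definition}
The system \eqref{sys} is \emph{null controllable} at time $T$ within a given class of controls if every initial state admits controls in that class for which $y(T)=\hat y(T)=0$ almost surely.
\end{definition}

Our negative results rest on a hypothesis near one point.

\begin{condition}\label{cond}
There are a ball $B=B_{4R}(x_0)\subset G$ with $R\le1$ and a constant $K_0\ge1$ such that, for a.e.\ $(t,\omega)$, the restrictions of $a_1,\dots,a_4$ to $B$ extend holomorphically to $\mathbb D_{4R}(x_0)$ with modulus at most $K_0$. Moreover, one of the following holds:
\begin{itemize}
\item[(i)] $|a_3|\ge1/K_0$ in $\mathbb D_{4R}(x_0)$ for a.e.\ $(t,\omega)$;
\item[(ii)] $a_3=0$ and $|a_4|\ge1/K_0$ in $\mathbb D_{4R}(x_0)$ for a.e.\ $(t,\omega)$, and $a_2$ is deterministic in $B$.
\end{itemize}
\end{condition}

No regularity in time is required. Our main result is as follows.

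\begin{theorem}\label{thm.null}
Let $T>0$, let Condition \ref{cond} hold on $(0,T)$, and let $f=g=0$ in $(0,T)\times B$. There is $\rho>0$ such that, whatever the controls are elsewhere, a solution of \eqref{sys} with $y(T)=\hat y(T)=0$ in $B$ almost surely vanishes in $[0,T]\times B_\rho(x_0)$. In particular, \eqref{sys} is not null controllable by such controls.

If in addition $a_1,a_2$ are deterministic, time-independent and real analytic in $G$, and $a_5g=0$, then such a solution has $y_0=\hat y_0=0$ as distributions in $G$.
\end{theorem}

\begin{remark}
Suppose that $a_1,\dots,a_4$ are deterministic, time-independent and analytic in $G$, with $(a_3,a_4)\not\equiv(0,0)$. Then every nonempty open subset of $G$ contains a ball in which Condition \ref{cond} holds. Hence boundary controls drive no nonzero distribution to rest. Together with \cite{LW}, we also see that boundary controls and interior controls $f,g$ supported in a closed set $G_0\subset\overline G$ give null controllability if and only if $G_0=\overline G$. The simplest example is
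\[
dy_t+\Delta^2y\,dt=a\,y\,dW(t),\qquad a\in\R .
\]
It is null controllable from the boundary at every time if $a=0$, and at no time if $a\ne0$.
\end{remark}

We deduce Theorem \ref{thm.null} from a quantitative local statement.

\begin{theorem}\label{thm.lower}
Let Condition \ref{cond} hold on $(0,\infty)$ and let $m\in\mathbb N$. There are $\rho,K>0$ with the following property. Every trajectory of order $m$ in $[0,\infty)\times B$ either vanishes in $[0,\infty)\times B_\rho(x_0)$, or satisfies
\begin{equation}\label{lower}
\E\int_t^\infty|y(s)|^2_{H^{-m}(B)}\,ds\ \ge\ \exp\big(-\exp(e^{Kt})\big)
\quad\text{for all sufficiently large }t.
\end{equation}
\end{theorem}

The next theorem shows that all three exponentials are needed, and that approximate controllability survives.

\begin{theorem}\label{thm.upper}
Let $a_1,a_3,a_4$ be constants and $a_2=0$.
\begin{itemize}
\item[(1)] There are $C,\kappa>0$ such that every $Y_0\in\cX$ is the initial value of a finite energy trajectory on $[0,\infty)$ with
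\[
\E|Y(t)|_{\cX}^2\le C\exp\big(-\exp(e^{\kappa t})\big)|Y_0|^2_{\cX},\qquad t\ge0.
\]
\item[(2)] For every $T>0$ and $Y_0\in\cX$, the values $Y(T)$ of finite energy trajectories with $Y(0)=Y_0$ are dense in $L^2_{\cF_T}(\Omega;\cX)$.
\end{itemize}
\end{theorem}

Finally, Theorem \ref{thm.null} becomes false if analyticity is replaced by smoothness, even for a noise coefficient that vanishes nowhere.

\begin{theorem}\label{thm.smooth}
Let $T>0$ and $a_1=a_2=a_3=0$. There is a dense set of deterministic coefficients $a_4\in C^\infty([0,T]\times\overline G)$ for which every $Y_0\in\cX$ is the initial value of a finite energy trajectory with $Y(T)=0$.
\end{theorem}

\begin{remark}
The coefficients constructed for Theorem \ref{thm.smooth} depend on time. We do not know whether a nonzero time-independent smooth coefficient can have the same property.
\end{remark}

\begin{remark}
The plate equation has infinite speed of propagation, so no part of the plate is ever shielded from the controls. Our proof of Theorem \ref{thm.lower} works one frequency scale $N$ at a time. The group $e^{ir\Delta}$ turns $\Delta^2$ into $-\partial_r^2$. After a localization by Hermite functions, the plate becomes a vector-valued stochastic string on $|r|\lesssim1/N$, which feels the controls only through errors of size $e^{-cN}$. The noise sends waves in both directions along this string. As a result, the string can lose only a factor $N^C$ in a time $1/N$. Smallness of order $e^{-\epsilon N}$ therefore travels backward over a time of order $1/\log N$. These times have an infinite sum along a geometric sequence of scales.
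\end{remark}

Boundary controllability of deterministic plates is classical; see \cite{LT,Lions}, and \cite{Miller} for the cost of fast controls. For stochastic beams and plates, the results known to us \cite{YZ,LW} follow the approach of \cite{LZwave} and use diffusion controls on the whole domain. Null controllability without such controls has mostly been studied for the stochastic heat equation. It holds for noise coefficients independent of $x$ \cite{Lu11} and, on the torus, for analytic ones \cite{LW26} (see also \cite{HP}). It fails for certain smooth ones \cite{HL}. Theorems \ref{thm.null} and \ref{thm.smooth} show that for plates the roles are reversed: analytic noise is an obstruction, while some smooth noises are not.

The closest negative result is that of Huang and Liu \cite{HL}. It also ends with a logarithmically divergent sum of time steps, but it relies on the positivity of the heat semigroup and on a noise supported away from the control region. That noise can create uniqueness for wave equations, across characteristic surfaces, was found by L\"u and Liao \cite{LL}; Proposition \ref{prop.lat} below is in a similar spirit. The emission of a time-reversed wave by a sudden change of the medium is known in physics as an instantaneous time mirror \cite{Bacot}. Our positive results use a time iteration of Lebeau--Robbiano type \cite{LR}, Ingham's inequality \cite{Ingham}, and dispersive smoothing as in \cite{LiTa}.

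Section \ref{s2} collects the facts on Hermite functions that we need. Section \ref{s3} contains the estimates for the stochastic string. Theorems \ref{thm.null} and \ref{thm.lower} are proved in Section \ref{s4}, and Theorems \ref{thm.upper} and \ref{thm.smooth} in Sections \ref{s5} and \ref{s6}.

\section{Some preliminary results}\label{s2}

From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the pairing of $L^2(\R^n;\mathbb C)$, and $\|\cdot\|_{H^s}$ is the norm of $H^s(\R^n)$. The letters $C,c$ denote positive constants, independent of the large parameter $N$, that may change between occurrences.

For $N\ge1$, put
\[
\mathsf a_j=(2N)^{-1/2}(Nx_j+\partial_j),\qquad
\cN_N=\sum_{j=1}^n\mathsf a_j^*\mathsf a_j=\tfrac12\big(-N^{-1}\Delta+N|x|^2-n\big).
\]
The eigenvalues of $\cN_N$ are $0,1,2,\dots$. The spectral projection $\Pi_k$ onto those not exceeding $k$ has range $\{p(x)e^{-N|x|^2/2}:\deg p\le k\}$. On the $k$-th eigenspace, $\mathsf a_j$ and $\mathsf a_j^*$ have norm at most $\sqrt{k+1}$, and they lower and raise the eigenvalue by one. Also,
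\begin{equation}\label{ladder}
x_j=\frac{\mathsf a_j+\mathsf a_j^*}{\sqrt{2N}},\qquad
\frac{\partial_j}{N}=\frac{\mathsf a_j-\mathsf a_j^*}{\sqrt{2N}},\qquad
e^{ir\Delta}x_je^{-ir\Delta}=x_j+2ir\partial_j .
\end{equation}
For $r\in\R$, define
\[
\Lambda_N(r)=e^{-\cN_N}e^{ir\Delta},\qquad
\|\phi\|_{N,r}=\|e^{\cN_N}e^{ir\Delta}\phi\|,\qquad
\Pi_{k,r}=e^{-ir\Delta}\Pi_ke^{ir\Delta}.
\]
Then
\begin{equation}\label{dual}
\|\Lambda_N(r)w\|=\sup\{|\langle w,\phi\rangle|:\|\phi\|_{N,r}\le1\}.
\end{equation}
By \eqref{ladder}, $\|\phi\|_{H^m}\le CN^{m/2}\|(1+\cN_N)^{m/2}\phi\|$. Since $e^{ir\Delta}$ is an isometry of $H^m$, it follows that
\begin{equation}\label{tail}
\|\phi\|_{H^m}\le CN^{m/2}\|\phi\|_{N,r},\qquad
\|(1-\Pi_{k,r})\phi\|_{H^m}\le CN^{m/2}e^{-k/2}\|\phi\|_{N,r},
\end{equation}
with $C=C(n,m)$. In particular,
\begin{equation}\label{crude}
\|\Lambda_N(r)w\|\le CN^{m/2}\|w\|_{H^{-m}}.
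\end{equation}

The analyticity in Condition \ref{cond} is used through the following lemma.

\begin{lemma}\label{lem.calc}
Let $A>0$, $0<R\le1$ and $m\in\mathbb N$. There are $c,N_0>0$ such that the following holds for $N\ge N_0$, $|r|\le A/N$, $w\in H^{-m}(\R^n)$ and $\Lambda=\Lambda_N(r)$.
\begin{itemize}
\item[(1)] $\|\Lambda\partial_jw\|\le N\|\Lambda w\|+e^{-cN}\|w\|_{H^{-m}}$.
\item[(2)] Let $b\in C^\infty(\R^n;\R)$ satisfy $|\partial^\beta b|\le1$ for $|\beta|\le m$. Suppose that $b$ agrees in $B_R(0)$ with a function that is holomorphic and bounded by $1$ in $\mathbb D_R(0)$. Then
\[
\|\Lambda(bw)\|\le2^n\|\Lambda w\|+e^{-cN}\|w\|_{H^{-m}}.
\]
\item[(3)] If $w=0$ in $B_{2R}(0)$, then $\|\Lambda w\|\le e^{-cN}\|w\|_{H^{-m}}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{ladder} and $|r|\le A/N$, each of the operators $x_j$ and $N^{-1}\partial_j$ maps the range of $\Pi_{l,r}$ into that of $\Pi_{l+1,r}$. Its norm there is at most $C_A\sqrt{(l+1)/N}$, both for $\|\cdot\|$ and for $\|\cdot\|_{N,r}$. Put $\varrho=R/(4e\sqrt n)$, define $\delta$ by $C_A\sqrt{3\delta}=\varrho$, and let $k=\lfloor\delta N\rfloor$. We may assume that $k\ge2m$. On the range of $\Pi_{k,r}$, a product of $l\le2k$ of these operators then has norm at most $\varrho^l$, for both norms.

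Let $\|\phi\|_{N,r}\le1$, $\phi'=\Pi_{k,r}\phi$ and $\phi''=\phi-\phi'$. By \eqref{tail}, $\|\phi''\|_{H^{m+1}}\le e^{-cN}$ for large $N$. As $\|\partial_j\phi'\|_{N,r}\le N$, assertion (1) follows from \eqref{dual}.

For (2), let $p=\sum_{|\alpha|<k+m}b_\alpha x^\alpha$ be the Taylor polynomial of $b$ at $0$. Cauchy's inequalities give $|b_\alpha|\le R^{-|\alpha|}$, and so
\[
\|p\phi'\|_{N,r}\le\sum_\alpha(\varrho/R)^{|\alpha|}\le2^n .
\]
Next, for $|\beta|\le m$ and all $x\in\R^n$,
\[
|\partial^\beta(b-p)(x)|\le C\big[(4|x|/R)^k+(4|x|/R)^{k+m}\big],
\]
with $C$ independent of $k$. Indeed, the Taylor terms of degree $l\ge|\beta|$ contribute at most $C(l+1)^{n+m}4^{-l}(4|x|/R)^{l-|\beta|}$ to this derivative. For $|x|\le R/4$ we sum over $l\ge k+m$. For $|x|>R/4$ we sum over $l<k+m$ and use $|\partial^\beta b|\le1$.

For $l\le k+m$ and $|\beta|\le m$, expanding $|x|^{2l}$ gives $\||x|^l\partial^\beta\phi'\|\le N^m(\sqrt n\varrho)^l$. Hence $\|(b-p)\phi'\|_{H^m}\le CN^me^{-k}$. Now (2) follows from \eqref{dual} and
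\[
b\phi=p\phi'+(b-p)\phi'+b\phi''.
\]

For (3), write $w=bw$ with a fixed smooth $b$ that vanishes in $B_R(0)$ and equals $1$ outside $B_{3R/2}(0)$. The previous argument applies with $p=0$.
\end{proof}

The second lemma passes from the scale $qN$ to the scale $N$ without moving the center.

\begin{lemma}\label{lem.scale}
Let $q\ge4$ and $m\in\mathbb N$. There is $C=C(n,m,q)$ with the following property. If $S$ is a $\sigma$-finite measure space and $w\in L^2(S;H^{-m}(\R^n))$ has norm at most $1$, then for all $N\ge1$ and $k\in\mathbb N$,
\[
\int_S\|\Lambda_N(0)w\|^2\le CN^{m+1}\Big[q^{4n(k+1)}\Big(\int_{|r|\le1/N}\int_S\|\Lambda_{qN}(r)w\|^2\,dr\Big)^{1/2}+e^{-k}\Big].
\]
\end{lemma}

\begin{proof}
The function $\Phi(z)=e^{-\cN_{qN}}e^{z\Delta}w$ takes values in $L^2(S;L^2(\R^n))$. It is holomorphic for $\Re z>0$ and continuous for $\Re z\ge0$, and $|\Phi|^2\le CN^m$ by \eqref{crude}. Let
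\[
\theta=\frac1{2N}-\frac1{2qN}\in\Big[\frac1{4N},\frac1{2N}\Big].
\]
The Poisson kernel of the half-plane at $\theta$ is at most $1/(\pi\theta)$, and gives mass $1/2$ to the segment $[-i\theta,i\theta]$. Since $\log|\Phi|$ is subharmonic, Jensen's inequality yields
\begin{equation}\label{two}
|\Phi(\theta)|^2\le CN^{(m+1)/2}\Big(\int_{|r|\le1/N}|\Phi(ir)|^2dr\Big)^{1/2}.
\end{equation}

Let $h$ lie in the range of $\Pi_k$ at the scale $N$. Its Fourier transform is $p(\xi/\sqrt N)e^{-|\xi|^2/(2N)}$ with $\deg p\le k$. Thus $h=e^{\theta\Delta}h'$, where $h'$ has Fourier transform $p(\xi/\sqrt N)e^{-|\xi|^2/(2qN)}$. The function $h'$ lies in the range of $\Pi_k$ at the scale $qN$.

In $L^2(e^{-|\xi|^2}d\xi)$ we have $\xi_j\partial_j=(\mathsf b_j+\mathsf b_j^*)\mathsf b_j$, where $\mathsf b_j=\partial_j/\sqrt2$ is the lowering operator for Hermite polynomials. Hence $\xi\cdot\nabla$ has norm at most $2nk$ on the polynomials of degree at most $k$. The dilation $p\mapsto p(\sqrt q\,\cdot)=\exp(\frac12\log q\ \xi\cdot\nabla)p$ therefore has norm at most $q^{nk}$ on that space. A change of variables gives $\|h'\|\le q^{nk+n/4}\|h\|$. Consequently, at a.e.\ point of $S$,
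\[
|\langle w,h\rangle|\le e^k\|h'\|\,\|e^{-\cN_{qN}}e^{\theta\Delta}w\|
\le q^{2n(k+1)}\|h\|\,\|e^{-\cN_{qN}}e^{\theta\Delta}w\| .
\]
This bounds $\|\Pi_kw\|$. By \eqref{dual} and \eqref{tail},
\[
\|\Lambda_N(0)w\|\le\|\Pi_kw\|+CN^{m/2}e^{-k/2}\|w\|_{H^{-m}}.
\]
It remains to square, integrate over $S$, and use \eqref{two}.
\end{proof}

\section{Estimates for an associated stochastic string}\label{s3}

In this section, Condition \ref{cond} holds on $(0,\infty)$ with $x_0=0$. We fix an integer $q\ge4$ such that
\begin{equation}\label{q}
q\ge32n\log q+8 .
\end{equation}
Choose $\chi\in C_c^\infty(B_{3R}(0))$ equal to $1$ in $B_{2R}(0)$. Let $(y,\hat y)$ be a trajectory of order $m$ in $[0,\infty)\times B$, put $(w,\hat w)=(\chi y,\chi\hat y)$, and assume that
\begin{equation}\label{norm}
\E\int_0^\infty\big(|y|^2_{H^{-m}(B)}+\|w\|^2_{H^{-m}}\big)dt\le1 .
\end{equation}
No constant below depends on the trajectory or on time.

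The pair $(w,\hat w)$ solves \eqref{loc} in $\R^n$, with the additional drift $w_1=[\Delta^2,\chi]y-(a_2\cdot\nabla\chi)y$ in the second equation. This term vanishes in $B_{2R}(0)$, and $\|w_1\|_{H^{-m-3}}\le C|y|_{H^{-m}(B)}$. Set
\[
U(t,r)=\Lambda_N(r)w(t),\qquad \hat U(t,r)=\Lambda_N(r)\hat w(t).
\]
By \eqref{crude}, these are It\^o processes with values in $H^k((-1,1);L^2(\R^n))$ for every $k$, which justifies the computations below. Since $U_{rr}=-\Lambda_N(r)\Delta^2w$, we obtain
\begin{equation}\label{string}
dU=\hat U\,dt+Z_1\,dW(t),\qquad d\hat U=(U_{rr}+F)\,dt+Z_2\,dW(t),
\end{equation}
where
\[
F=\Lambda_N(r)(a_1w+a_2\cdot\nabla w+w_1),\qquad Z_1=\Lambda_N(r)(a_3w),\qquad Z_2=\Lambda_N(r)(a_4w).
\]

Take $\chi_1\in C_c^\infty(B_{7R/2}(0))$ equal to $1$ in $B_{3R}(0)$. We apply Lemma \ref{lem.calc} with $A=2q$ and with $m+4$ in place of $m$. For $b$ we take fixed multiples of $\chi_1a_i$, and of $\chi_1/a_3$ in case (i) or $\chi_1/a_4$ in case (ii). With
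\[
\varepsilon(t)=e^{-cN}|y(t)|_{H^{-m}(B)},
\]
this gives, for large $N$, for $|r|\le2q/N$ and for a.e.\ $(t,\omega)$,
\begin{equation}\label{up}
\|U_r\|+\|U_{rr}\|\le CN^4\|U\|+\varepsilon,\quad
\|F\|\le CN\|U\|+\varepsilon,\quad
\|Z_1\|+\|Z_2\|\le C\|U\|+\varepsilon,
\end{equation}
and
\begin{equation}\label{down}
\|U\|\le C\|Z_1\|+\varepsilon\ \text{ in case (i)},\qquad
Z_1=0,\quad \|U\|\le C\|Z_2\|+\varepsilon\ \text{ in case (ii)}.
\end{equation}

The quantities to be estimated are
\[
\varphi_N(t,r)=\E\int_t^\infty\|U(s,r)\|^2ds,\qquad \varphi_N(t)=\varphi_N(t,0).
\]
They also control the velocity. Indeed, for fixed $r$, \eqref{string} gives
\[
\hat U(s)=\E\Big[U(s+1)-U(s)-\int_0^1(1-\sigma)(U_{rr}+F)(s+\sigma)\,d\sigma\ \Big|\ \cF_s\Big].
\]
Hence, by \eqref{norm} and \eqref{up},
\begin{equation}\label{vel}
\E\int_t^\infty\big(\|\hat U(s,r)\|^2+\|U_r(s,r)\|^2\big)ds\le CN^8\varphi_N(t,r)+e^{-cN},\qquad |r|\le2q/N .
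\end{equation}

Because of the noise, the whole string can be observed from its midpoint using only later times. This is false for a deterministic string, on which a wave may simply move away from the midpoint.

\begin{proposition}\label{prop.lat}
There are $C_1,c_1>0$ such that, for all large $N$ and all $t\ge0$,
\[
\int_{|r|\le q/N}\varphi_N(t,r)\,dr\le N^{C_1}\varphi_N(t)+e^{-c_1N}.
\]
\end{proposition}

\begin{proof}
Fix $t_0\ge0$, put $\tau=2q/N$, and consider the triangle
\[
D=\{(s,r):s\ge t_0,\ s-t_0+|r|\le\tau\}.
\]
We write $[X]=\E\iint_D\|X\|^2dr\,ds$ and $\widetilde X=X-\E[X|\cF_{t_0}]$, so that $[\widetilde X]\le[X]$. Let
\[
\cO=\E\int_{t_0}^{t_0+\tau}\big(\|U(s,0)\|^2+\|U_r(s,0)\|^2+\|\hat U(s,0)\|^2+\varepsilon(s)^2\big)ds .
\]
We claim that
\begin{equation}\label{claim}
[U]\le C\cO .
\end{equation}
The triangle contains $[t_0,t_0+\tau/2]\times[-q/N,q/N]$. The proposition therefore follows by summing \eqref{claim} over $t_0=t+j\tau/2$, $j\ge0$, and using \eqref{vel} at $r=0$. We prove \eqref{claim} in three steps.

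\medskip
\emph{Step 1. Integration along characteristics.} The processes $V^\pm=\hat U\pm U_r$ satisfy
\[
dV^\pm=(\pm\partial_rV^\pm+F)\,dt+(Z_2\pm\partial_rZ_1)\,dW(t).
\]
Put $\gamma=Z_2+\operatorname{sgn}(r)\,\partial_rZ_1$. We apply It\^o's formula on the line $r=\pm(t-s)$ and subtract the conditional expectation. For $t_0\le t\le t_0+\tau$, this gives
\[
\widetilde{V^\pm}(t,0)=\int_{t_0}^t\widetilde F(s,\pm(t-s))\,ds+\int_{t_0}^t\gamma(s,\pm(t-s))\,dW(s).
\]
By It\^o's isometry,
\[
\E\int_{t_0}^t\|\gamma(s,\pm(t-s))\|^2ds\le2\E\|V^\pm(t,0)\|^2+2\tau\E\int_{t_0}^t\|\widetilde F(s,\pm(t-s))\|^2ds .
\]
As $t$ varies, these segments sweep out $D$. Integrating in $t$ and adding the two signs, we get
\begin{equation}\label{gamma}
[\gamma]\le C\cO+2\tau[\widetilde F].
\end{equation}

\emph{Step 2. Case (i).} Integration in $r$ from $r=0$, together with \eqref{up}, gives
\[
[Z_1]\le C\cO+C\tau^2[\partial_rZ_1]\le C\cO+C\tau^2([\gamma]+[Z_2]).
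\]
By \eqref{up}, \eqref{down} and \eqref{gamma}, it follows that $[U]\le C\cO+C(\tau^2+\tau^3N^2)[U]$. This proves \eqref{claim} for large $N$.

\medskip
\emph{Step 3. Case (ii).} Now $\gamma=Z_2$. Since $a_2$ is deterministic, $\widetilde F$ is the sum of $\Lambda_N(r)(a_2\cdot\nabla\widetilde w)$ and of the centered part of $\Lambda_N(r)(a_1w+w_1)$. Lemma \ref{lem.calc} thus gives
\begin{equation}\label{Ft}
[\widetilde F]\le CN^2[\widetilde U]+C[U]+C\cO .
\end{equation}
The process $\widetilde U$ has zero Cauchy data at $t_0$. By d'Alembert's formula, for $(t,r)\in D$,
\[
2\widetilde U(t,r)=\int_{t_0}^t\int_{|r'-r|\le t-s}\widetilde F(s,r')\,dr'ds
+\int_{t_0}^t\int_{|r'-r|\le t-s}Z_2(s,r')\,dr'dW(s).
\]
The domain of integration lies in $D$. Hence $\E\|\widetilde U(t,r)\|^2\le C\tau^2[\widetilde F]+C\tau[Z_2]$, and so
\[
[\widetilde U]\le C\tau^4[\widetilde F]+C\tau^3[Z_2].
\]
Since $N^2\tau^3\to0$, inserting this in \eqref{Ft} and using \eqref{up} yields $[\widetilde F]\le C[U]+C\cO$. Then \eqref{down} and \eqref{gamma} give $[U]\le C\cO+C\tau[U]$, and \eqref{claim} follows.
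\end{proof}

\begin{proposition}\label{prop.back}
After increasing $C_1$ and decreasing $c_1$, for all large $N$ and all $t\ge0$,
\[
\varphi_N(t)\le N^{C_1}\varphi_N(t+1/N)+e^{-c_1N}.
\]
\end{proposition}

\begin{proof}
Fix $t_0\ge0$. For $t_0\le s\le t_0+1/N$, let $\ell(s)=1/N+s-t_0$ and
\[
\mathcal E(s)=\E\int_{|r|\le\ell(s)}\big(\|\hat U\|^2+\|U_r\|^2+N^2\|U\|^2\big)dr .
\]
By \eqref{string}, It\^o's formula and an integration by parts,
\begin{align*}
\mathcal E'(s)={}&\sum_\pm\E\big(\|\hat U\pm U_r\|^2+N^2\|U\|^2\big)(s,\pm\ell(s))\\
&+\E\int_{|r|\le\ell(s)}\big(2\Re\langle\hat U,F+N^2U\rangle+\|Z_2\|^2+\|\partial_rZ_1\|^2+N^2\|Z_1\|^2\big)dr .
\end{align*}
Thus $\mathcal E'\ge-CN\mathcal E-C\E\varepsilon^2$ by \eqref{up}. The Sobolev inequality on $(-1/N,1/N)$ and Gronwall's lemma give
\[
\E\|U(t_0,0)\|^2\le C\mathcal E(t_0)\le C\mathcal E(t_0+1/N)+C\E\int_{t_0}^{t_0+1/N}\varepsilon^2ds .
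\]
Integrating over $t_0\ge t$ and using \eqref{vel}, we find
\[
\varphi_N(t)\le CN^8\int_{|r|\le2/N}\varphi_N(t+1/N,r)\,dr+e^{-cN}.
\]
Proposition \ref{prop.lat} at time $t+1/N$ completes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm.null} and \ref{thm.lower}}\label{s4}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
We may take $x_0=0$. Suppose that \eqref{lower} fails for arbitrarily large $t$, with $K$ as chosen in Step 2. Then $\E\int_0^\infty|y|^2_{H^{-m}(B)}dt$ is finite. After multiplying the trajectory by a constant in $(0,1]$, we may assume \eqref{norm}.

For $t<0$, set $\varphi_N(t,r)=\varphi_N(0,r)$. Since $\varphi_N$ is nonincreasing, Propositions \ref{prop.lat} and \ref{prop.back} then hold for all real $t$. Put $\epsilon=c_1/3$ and $\delta=\epsilon/(2C_1)$.

\medskip
\emph{Step 1.} We show that there is $N_0$ such that, for $N\ge N_0$ and $t\in\R$,
\begin{equation}\label{ind}
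\varphi_{qN}(t)\le e^{-\epsilon qN}\quad\Longrightarrow\quad
\varphi_N\Big(t-\frac{\delta}{\log N}\Big)\le e^{-\epsilon N}.
\end{equation}
Under the hypothesis, Proposition \ref{prop.lat} at the scale $qN$ gives
\[
\int_{|r|\le1/N}\varphi_{qN}(t,r)\,dr\le2(qN)^{C_1}e^{-\epsilon qN}.
\]
Apply Lemma \ref{lem.scale} with $S=(\max\{t,0\},\infty)\times\Omega$ and $k=\lceil4\epsilon N\rceil$. By \eqref{q}, for large $N$,
\[
\varphi_N(t)\le N^C\big(e^{(16n\log q-q/2)\epsilon N}+e^{-4\epsilon N}\big)\le e^{-3\epsilon N}.
\]
Now apply Proposition \ref{prop.back} $j$ times, where $j=\lfloor\epsilon N/(C_1\log N)\rfloor$. This gives
\[
\varphi_N(t-j/N)\le N^{C_1j}\big(\varphi_N(t)+e^{-c_1N}\big)\le2e^{-2\epsilon N}\le e^{-\epsilon N}.
\]
Since $j/N\ge\delta/\log N$ for large $N$, \eqref{ind} follows.

\medskip
\emph{Step 2.} Let $K=2\delta^{-1}\log q$. We show that
\begin{equation}\label{small}
\varphi_N(0)\le e^{-\epsilon N}\quad\text{for every }N\ge N_0 .
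\end{equation}
Fix such an $N$ and put $N_j=q^jN$. Given $t>0$, let $J$ be the least integer with $\log N_J\ge e^{Kt/2}\log N$. Then
\[
\sum_{j=0}^{J-1}\frac{\delta}{\log N_j}\ge\frac{\delta}{\log q}\log\frac{\log N_J}{\log N}\ge t,
\qquad N_J\le q\exp\big(e^{Kt/2}\log N\big).
\]
Take a time $t$ at which \eqref{lower} fails. If it is large enough, \eqref{crude} gives
\[
\varphi_{N_J}(t)\le CN_J^m\exp\big(-\exp(e^{Kt})\big)\le e^{-\epsilon N_J}.
\]
Applying \eqref{ind} $J$ times, we obtain \eqref{small}.

\medskip
\emph{Step 3.} The normalized Gaussian $\phi_{N,x}=(N/\pi)^{n/4}e^{-N|\cdot-x|^2/2}$ is an eigenvector of $\mathsf a_j$ with eigenvalue $\sqrt{N/2}\,x_j$. Its spectral measure for $\cN_N$ is therefore the Poisson law with mean $N|x|^2/2$. Hence
\[
\|\phi_{N,x}\|^2_{N,0}=\exp\big((e^2-1)N|x|^2/2\big)\le e^{4N|x|^2}.
\]
Let $\rho=\min\{R,\sqrt{\epsilon/8}\}$. By \eqref{dual} and \eqref{small},
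\[
\E\int_0^\infty\big|e^{\Delta/(2N)}w(t,x)\big|^2dt\le CN^{n/2}e^{-\epsilon N/2},\qquad|x|\le\rho .
\]
As $N\to\infty$, $e^{\Delta/(2N)}w$ tends to $w$ in $L^2((0,\infty)\times\Omega;H^{-m})$. Thus $y=0$ in $B_\rho(0)$ for a.e.\ $(t,\omega)$. By mean square continuity and the first equation in \eqref{loc}, $y(t)=\hat y(t)=0$ in $B_\rho(0)$ almost surely, for every $t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.null}]
Restrict the solution to $B$ and extend it by zero for $t>T$. For such $t$, set $a_1=a_2=0$, with $(a_3,a_4)=(1,0)$ in case (i) and $(a_3,a_4)=(0,1)$ in case (ii). We obtain a trajectory of order $3$ in $[0,\infty)\times B$ that violates \eqref{lower}. Theorem \ref{thm.lower} gives the first assertion. In particular, an initial state that does not vanish in $B_\rho(x_0)$ cannot be driven to rest.

Under the additional assumptions, $\bar y=\E y$ satisfies $\bar y_t=\E\hat y$ and
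\[
\bar y_{tt}+\Delta^2\bar y=a_1\bar y+a_2\cdot\nabla\bar y\quad\text{in }\mathcal D'((0,T)\times G).
\]
It vanishes in $(0,T)\times B_\rho(x_0)$. By Holmgren's theorem \cite[Theorem 8.6.5]{Hormander}, a distribution solving a linear equation with analytic coefficients has unique continuation across every noncharacteristic hypersurface. Here the principal symbol is $|\xi|^4$, so only normals parallel to the time axis are characteristic.

Suppose that $\bar y=0$ near $(t_1,x_1)$ and that $\overline{B_d(x_1)}\subset G$. For small $\eta>0$, consider the ellipsoids
\[
\eta^{-2}(t-t_1)^2+\lambda^{-2}|x-x_1|^2<1,\qquad \eta\le\lambda\le d .
\]
Their only characteristic boundary points are the two poles, near which $\bar y$ vanishes. Letting $\lambda$ increase shows that $\bar y=0$ near $\{t_1\}\times B_d(x_1)$. As $G$ is connected, $\bar y=0$ in $(0,T)\times G$. Letting $t\to0$ gives $y_0=\hat y_0=0$ in $\mathcal D'(G)$.
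\end{proof}

\section{Proof of Theorem \ref{thm.upper}}\label{s5}

Translations and parabolic rescalings preserve the form of \eqref{loc}. In the last two sections we may therefore assume that $\overline G\subset(1,\pi)\times(0,\pi)^{n-1}$. Let $\T=\R/2\pi\mathbb Z$, and let $\cX_\T$ consist of the pairs in $H^2(\T^n)\times L^2(\T^n)$ that are even in each variable. We fix a bounded linear extension from $\cX$ to $\cX_\T$. A solution on the torus, forced only in $\{|x_1|\le1\}$, restricts to a trajectory in $G$.

\begin{proposition}\label{prop.damp}
Let $a_1,a_3,a_4$ be constants and $a_2=0$. There are $C_2,c_2>0$ such that, for every large integer $N$ and every $t_0\ge0$, each $Y_0\in L^2_{\cF_{t_0}}(\Omega;\cX)$ is the value at $t_0$ of a finite energy trajectory with
\[
\E|Y(t_0+t)|^2_\cX\le\exp(C_2N-c_2tN\log N)\,\E|Y_0|_\cX^2,\qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
We write the proof for $t_0=0$, allowing random initial data. Let $(e_l)$ be the orthonormal cosine basis in $x'=(x_2,\dots,x_n)$, with $-\Delta e_l=|l|^2e_l$. For $n=1$, the index $l$ is omitted. Denote by $y_{k,l}$ the pairing of $y$ with $\cos(kx_1)e_l(x')$, $k\ge0$, and put $\mu_{k,l}=k^2+|l|^2$. With a force $u$, the modes obey
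\begin{equation}\label{modes}
\begin{aligned}
dy_{k,l}&=\hat y_{k,l}\,dt+a_3y_{k,l}\,dW(t),\\
d\hat y_{k,l}&=\big((a_1-\mu_{k,l}^2)y_{k,l}+u_{k,l}\big)dt+a_4y_{k,l}\,dW(t).
\end{aligned}
\end{equation}
We call the system with $a_1=a_3=a_4=0$ \emph{free}.

We use the following observation twice. Let $0<\tau\le1$. Let $|\cdot|_*$ be a Hilbert norm on a set of modes for which the free group on $[0,\tau]$ and the maps $Y\mapsto(y,0)$, $Y\mapsto(0,y)$ are bounded by $C$. Suppose that a force, linear in $Y(0)$, steers the free system to zero at time $\tau$ along a path bounded by $C|Y(0)|_*$. Then the same force in \eqref{modes} gives
\begin{equation}\label{pert}
\sup_{t\le\tau}\E|Y(t)|_*^2\le C\,\E|Y(0)|_*^2,\qquad \E|Y(\tau)|_*^2\le C\tau\,\E|Y(0)|_*^2 .
\end{equation}
This follows by applying Duhamel's formula, It\^o's isometry and Gronwall's lemma to the difference of the two solutions.

\medskip
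\emph{Step 1. Profiles of the force.} The function $\eta(z)=z^{-2}(1-\frac Nz\sin\frac zN)$ is even, entire and of exponential type $1/N$. On $\R$ it lies between $c(z^2+N^2)^{-1}$ and $C(z^2+N^2)^{-1}$. For $0\le j<N$, define
\[
P(z)=\eta(z)^N\prod_{i=0}^{N-1}(z^2-i^2),\qquad
P_j(z)=\Big(\frac{\eta(z)}{\eta(j)}\Big)^N\prod_{0\le i<N,\ i\ne j}\frac{z^2-i^2}{j^2-i^2}.
\]
These functions are even, of exponential type at most $1$, and bounded on $\R$. By the Paley--Wiener--Schwartz theorem, their values at the integers are the cosine coefficients of distributions supported in $[-1,1]$. Hence forces of the form
\[
u_{k,l}=\sum_{j<N}P_j(k)v_{j,l}(t)\qquad\text{or}\qquad u_{k,l}=P(k)v_l(t)
\]
vanish in $G$.

For $k<N$, we have $P(k)=0$ and $P_j(k)=\delta_{jk}$. For $k\ge N$,
\begin{equation}\label{prof}
e^{-CN}\le P(k)\le e^{CN},\qquad |P_j(k)|\le e^{CN}k^{-2}.
\end{equation}
Here we used $\prod_{i<N}\frac{k^2-i^2}{k^2+N^2}\ge2^{-N}N!/N^N$ and $\prod_{i\ne j}|j^2-i^2|\ge(j!\,(N-1-j)!)^2$.

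\medskip
\emph{Step 2. The modes $k<N$.} With a force of the first form, each of these modes has its own scalar control $v$. Consider one of them, with the norm $|Y|_\tau^2=(\mu^2+\tau^{-2})y^2+\hat y^2$. Multiply the free unforced solution by a fixed smooth function of $t/\tau$ that equals $1$ near $0$ and $0$ near $1$. This produces a null control with $\int_0^\tau v^2dt\le C\tau^{-1}|Y(0)|_\tau^2$. The observation applies, with constants independent of $\mu$ and $\tau$.

Use this control on successive intervals of lengths $\tau_i=2^{-i}/N$, $i\ge1$. Note that $|Y|_{\tau/2}\le2|Y|_\tau$. For large $N$, \eqref{pert} then shows that $\E|Y|^2_{\tau_i}\le4^{1-i}\E|Y(0)|^2_{\tau_1}$ at the start of the $i$-th interval. So the mode vanishes at time $1/N$, and $\E\int_0^{1/N}v^2dt\le CN\,\E|Y(0)|^2_{\tau_1}$.

By \eqref{prof}, the total force satisfies $\E\int_0^{1/N}|u|^2_{L^2(\T^n)}dt\le e^{CN}\E|Y_0|^2_\cX$. The standard energy estimate gives $\E|Y(t)|^2_{\cX_\T}\le e^{CN}\E|Y_0|_\cX^2$ on $[0,1/N]$.

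\medskip
\emph{Step 3. The modes $k\ge N$.} After time $1/N$, we use forces of the second form. The modes $k<N$ then stay at zero. Put
\[
\zeta^\pm_{k,l}=\frac{\hat y_{k,l}\pm i\mu_{k,l}y_{k,l}}{P(k)},\qquad
|Y|_*^2=\sum_{k\ge N,\,l,\,\pm}|\zeta^\pm_{k,l}|^2 .
\]
By \eqref{prof}, this norm is equivalent to that of $\cX_\T$ up to a factor $e^{CN}$. For the free system, with time counted from the beginning of a step,
\begin{equation}\label{zeta}
\zeta_{k,l}^\pm(t)=e^{\pm i\mu_{k,l}t}\Big(\zeta_{k,l}^\pm(0)+\int_0^te^{\mp i\mu_{k,l}s}v_l(s)\,ds\Big).
\end{equation}
For fixed $l$, the numbers $\pm\mu_{k,l}$, $k\ge N$, are at least $2N$ apart. Let $\tau=2\pi/N$. Ingham's theorem \cite{Ingham} states that, for real $\omega_j$ with this gap,
\[
c\tau\sum|\alpha_j|^2\le\int_0^\tau\Big|\sum\alpha_je^{i\omega_jt}\Big|^2dt\le C\tau\sum|\alpha_j|^2,
\]
with absolute constants.

By the lower bound, the moment problem $\zeta^\pm_{k,l}(\tau)=0$, $k\ge N$, is solvable. Its solution $v_l$ of least norm is real, is linear in the data, and satisfies $\tau\int_0^\tau v_l^2dt\le C\sum_{k,\pm}|\zeta^\pm_{k,l}(0)|^2$. By the upper bound and \eqref{zeta}, the free path is continuous and bounded by $C|Y(0)|_*$.

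Thus \eqref{pert} applies. Each interval of length $2\pi/N$ multiplies $\E|Y|_*^2$ by at most $C/N\le N^{-1/2}$. Repeating this step proves the proposition.
\end{proof}

\begin{remark}\label{rem.free}
For the free system, this construction reaches zero by the time $(1+2\pi)/N$. Hence, for $0<\tau\le1$ and $Y_0\in\cX$, there is $\bar Y=(\bar y,\bar y_t)\in C([0,\tau];\cX_\T)$, linear in $Y_0$, such that $\bar y_{tt}+\Delta^2\bar y=0$ in $G$ and
\[
\bar Y(0)|_G=Y_0,\qquad \bar Y(\tau)=0,\qquad \sup_t|\bar Y(t)|_{\cX_\T}\le e^{C/\tau}|Y_0|_\cX .
\]
This is the familiar cost of fast controls; compare \cite{Miller}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
(1) Let $d=4C_2/(c_2\log2)$ and let $j_0\ge2$ be large. Apply Proposition \ref{prop.damp} with $N=2^j$ on successive intervals of lengths $d/j$, $j\ge j_0$. These intervals cover $[0,\infty)$. The $j$-th one multiplies $\E|Y|_\cX^2$ by at most $\exp(-3C_22^j)$. For $t$ in the $j$-th interval, $j>j_0$, we therefore have
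\[
\E|Y(t)|_\cX^2\le\exp(-C_22^{j-1})|Y_0|_\cX^2,\qquad t\le d\log j .
\]
This proves (1) with $\kappa=1/(2d)$.

(2) By the continuity of the Brownian filtration, it suffices to approximate a target $\xi\in L^2_{\cF_{T_1}}(\Omega;\cX)$ with $T_1<T$. For $T_2\in(T_1,T)$, let $Y'$ be the unforced solution on the torus that starts from the extension of $\xi$ at time $T_2$. Then $Y'(T)|_G$ tends to $\xi$ in mean square as $T_2\to T$.

Fix $T_2$ close to $T$, and follow any finite energy trajectory $Y$ from $Y_0$ up to $T_2$. Continue it by the sum of $Y'|_G$ and the trajectory of Proposition \ref{prop.damp} that starts from $Y(T_2)-\xi$. The latter tends to zero at time $T$ as $N\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm.smooth}}\label{s6}

Fix a real function $a^0\in C_c^\infty(\R^{1+n})$. We take $a_4=a^0+p$, where $p$ is a small sum of rapidly oscillating waves. The boundary controls inject a wave $z$ with the same phases. The slowly varying part of $pz$ then nearly cancels the noise generated by the rest of the solution, and so acts as an interior diffusion control.

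Let $\cX^\sigma=H^{\sigma+2}(\R^n)\times H^\sigma(\R^n)$ and $\mathcal A(y,\hat y)=(\hat y,-\Delta^2y)$. For $|t|\le1$, the group $e^{t\mathcal A}$ is uniformly bounded on each $\cX^\sigma$. In this section $a_1=a_2=a_3=0$, all norms of random elements are mean square norms, and constants may depend on $a^0$. Fix a real $\vartheta\in C_c^\infty(\R^n)$ equal to $1$ near $\overline G$.

\begin{lemma}\label{lem.sm}
Let $a_4=a^0$, $t_0\ge0$, $0<\tau\le1$, and let $\sigma\ge1$ be an integer. For every $V\in L^2_{\cF_{t_0}}(\Omega;\cX^0)$, there is a finite energy trajectory on $[t_0,t_0+\tau]$ with $Y(t_0)=V|_G$ and
\[
\sup_t|Y(t)|_\cX\le C_\sigma|V|_{\cX^0},\qquad |Y(t_0+\tau)|_\cX\le C_\sigma\tau^{-\sigma}|V|_{\cX^{-\sigma}} .
\]
\end{lemma}

\begin{proof}
Let $0<t\le1$ and $k\in\mathbb Z$. By \eqref{ladder}, $2it\partial_je^{it\Delta}=e^{it\Delta}x_j-x_je^{it\Delta}$. Hence $e^{\pm it\Delta}\vartheta$ maps $H^k$ into $H^{k+1}_{\rm loc}$ with norm $O(1/t)$. The entries of $e^{t\mathcal A}$ are $\cos t\Delta$, $-\Delta\sin t\Delta$ and $\Delta^{-1}\sin t\Delta$. Using interior elliptic regularity for the last one, we see that $\vartheta e^{t\mathcal A}\vartheta:\cX^k\to\cX^{k+1}$ has norm at most $C_k/t$. Moreover, the noise operator $(y,\hat y)\mapsto(0,a^0y)$ is bounded from $\cX^k$ to $\cX^{k+2}$.

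Consider the operation that multiplies by $\vartheta$, solves \eqref{loc} in $\R^n$ for a time $t$, and multiplies by $\vartheta$ again. By Duhamel's formula, it has norm at most $C$ on $\cX^0$ and at most $C_k/t$ from $\cX^k$ to $\cX^{k+1}$. Perform it $\sigma$ times with $t=\tau/\sigma$. The multiplications do not change the state in $G$, so the restriction to $G$ is the required trajectory.
\end{proof}

\begin{lemma}\label{lem.mix}
Let $s\ge1$ and $L\ge2$ be integers, $M=L^{10(n+1)}$, $t_0\ge0$ and $0<\tau\le1$. There is a real deterministic $p\in C_c^\infty((t_0,t_0+\tau)\times\R^n)$ with
\begin{equation}\label{pk}
|p|_{C^k}\le C_kM^{3k-s},\qquad k\ge0,
\end{equation}
that has the following property. For $a_4=a^0+p$, every $Y_0\in L^2_{\cF_{t_0}}(\Omega;\cX)$ is the initial value of a finite energy trajectory on $[t_0,t_0+2\tau]$ with
\[
\sup_t|Y(t)|_\cX\le C_se^{C/\tau}M^{s+3}|Y_0|_\cX,\qquad
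|Y(t_0+2\tau)|_\cX\le C_se^{C/\tau}L^{-1}|Y_0|_\cX .
\]
The constants do not depend on $L,\tau,t_0$, and only $C_s$ depends on $s$.
\end{lemma}

\begin{proof}
We count time from $t_0$. Let $\bar Y$ be given by Remark \ref{rem.free}, viewed as a periodic function on $\R^n$, and put $b=e^{C/\tau}|Y_0|_\cX$.

\medskip
\emph{Step 1. Approximation of $a^0\bar y$.} Choose $0\le\psi\in C_c^\infty((-1,1)^{1+n})$ whose integer translates sum to $1$, and rescale this partition of unity by $L^{-2}$. Let $\psi_1,\dots,\psi_J$ be those members whose cubes lie in $(0,\tau)\times\R^n$ and meet the support of $a^0$. Let $\alpha_j$ be the mean of $a^0\bar y$ over the $j$-th cube. It is measurable at the initial time.

The function $a^0\bar y$ is bounded by $Cb$ in $H^1((0,\tau)\times\R^n)$ and in $L^\infty(0,\tau;L^2)$. Therefore
\begin{equation}\label{appr}
J\le CL^{2n+2},\qquad \sum_j|\alpha_j|\le CL^{3n+3}b,\qquad
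\Big|a^0\bar y-\sum_j\alpha_j\psi_j\Big|_{L^2((0,\tau)\times\R^n)}\le CL^{-1}b .
\end{equation}
For the last bound, we use Poincar\'e's inequality on each cube, and the $L^\infty(0,\tau;L^2)$ bound in the two layers of width $2L^{-2}$ at $t=0$ and $t=\tau$.

\medskip
\emph{Step 2. The oscillating waves.} Let $\Xi_j=jMx_1-(jM)^2t$ and
\[
z_j=\cos\Xi_j-\Re e^{it\Delta}(\vartheta e^{ijMx_1})=\Re\big[e^{i\Xi_j}(1-\Theta_j)\big],
\qquad \Theta_j(t,x)=(e^{it\Delta}\vartheta)(x_1-2jMt,x').
\]
Each $z_j$ solves the free plate equation in $\R^n$, and its Cauchy data vanish in $G$. The family $e^{it\Delta}\vartheta$, $0\le t\le1$, is bounded in the Schwartz space. So all spatial derivatives of $\Theta_j$ are uniformly bounded, and $|\Theta_j|\le C(1+Mt)^{-1}$ on any fixed bounded set. Define
\[
p=2M^{-s}\sum_j\psi_j\cos\Xi_j,\qquad z=-M^s\sum_j\alpha_jz_j .
\]
The supports of the $\psi_j$ have bounded overlap and $(JM)^2\le CM^3$, so \eqref{pk} holds.

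The function $pz+\sum_j\alpha_j\psi_j$ is a sum of terms of two kinds. Those of the first kind are $-\alpha_{j'}\psi_j\cos(\Xi_j\pm\Xi_{j'})$, with frequency at least $M$ in $x_1$. After one integration by parts, their sum is at most $CL^{5n+7}M^{-1}b$ in $L^2(0,\tau;H^{-1})$. Those of the second kind contain a factor $\Theta_{j'}$. Their sum is at most $CL^{3n+3}M^{-1/2}b$ in $L^2(0,\tau;L^2)$. With \eqref{appr}, we conclude that
\begin{equation}\label{cancel}
|a^0\bar y+pz|_{L^2(0,\tau;H^{-1})}\le CL^{-1}b .
\end{equation}

Also, $\sum_jj^2|\alpha_j|\le CL^{7n+7}b\le CL^{-1}Mb$. Since $z_j$ oscillates at frequency $jM$ with a uniformly smooth amplitude, for every integer $\sigma\ge0$ and every $t\in[0,\tau]$,
\begin{equation}\label{z}
|a^0z|_{H^{-\sigma}}\le C_\sigma L^{-1}M^{s+1-\sigma}b,\qquad
|\vartheta(z,z_t)|_{\cX^{-\sigma}}\le C_\sigma L^{-1}M^{s+3-\sigma}b .
\end{equation}

\emph{Step 3. The stochastic remainder.} Let $V_i=(v_i,\hat v_i)$, $i=1,2$, solve in $\R^n$, with zero initial data,
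\begin{align*}
dV_1&=\mathcal AV_1\,dt+\big(0,\ a^0v_1+a^0z\big)\,dW(t),\\
dV_2&=\mathcal AV_2\,dt+\big(0,\ (a^0+p)v_2+(a^0\bar y+pz)+p\bar y+pv_1\big)\,dW(t).
\end{align*}
The two noise terms add up to $(a^0+p)(\bar y+z+v_1+v_2)$. Hence
\[
Y=\big(\bar Y+(z,z_t)+V_1+V_2\big)\big|_G
\]
is a finite energy trajectory on $[0,\tau]$ for $a_4=a^0+p$, and $Y(0)=Y_0$.

By \eqref{z} and the standard energy estimate, $|V_1(t)|_{\cX^{-\sigma}}\le C_\sigma L^{-1}M^{s+1-\sigma}b$. Taking $\sigma=2$ and using $|p|\le2M^{-s}$, we get $|pv_1|_{L^2}+|p\bar y|_{L^2}\le CM^{-1}b$. The map $(v,\hat v)\mapsto(0,(a^0+p)v)$ has norm at most $C$ on $\cX^{-2}$ and on $\cX^0$. Therefore \eqref{cancel} and \eqref{appr} give
\[
|V_2(t)|_{\cX^{-2}}\le CL^{-1}b,\qquad |V_2(t)|_{\cX^0}\le CMb .
\]
It follows that $|Y(t)|_\cX\le CM^{s+3}b$ on $[0,\tau]$.

Since $\bar Y(\tau)=0$, the state $Y(\tau)$ is the restriction of $V=\vartheta\big((z,z_t)+V_1+V_2\big)(\tau)$. The bounds above show that
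\[
|V|_{\cX^0}\le CM^{s+3}b,\qquad |V|_{\cX^{-s-3}}\le C_sL^{-1}b .
\]
On $[\tau,2\tau]$ we have $p=0$, and we apply Lemma \ref{lem.sm} with $\sigma=s+3$. As $\tau^{-s-3}\le C_se^{1/\tau}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.smooth}]
Every element of $C^\infty([0,T]\times\overline G)$ is the restriction of some $a^0$ as above. Let $\tau_j=j^{-2}$ and $L_j=4^{j^3}$. Choose integers $s_j\to\infty$ so slowly that, for all large $j$, we have $s_j\le\sqrt j$ and the constant of Lemma \ref{lem.mix} satisfies $C_{s_j}e^{C/\tau_j}\le2^{j^3}$.

For large $j_0$, the number $T_*=\sum_{j\ge j_0}2\tau_j$ is less than $T$. Divide $[0,T_*)$ into successive intervals of lengths $2\tau_j$, $j\ge j_0$. Let $p_j$ be given by Lemma \ref{lem.mix} on the $j$-th interval, with parameters $s_j,L_j,\tau_j$. By \eqref{pk}, the series $p=\sum_{j\ge j_0}p_j$ converges in every $C^k$, and its sum tends to zero in every $C^k$ as $j_0\to\infty$.

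Take $a_4=a^0+p$, and concatenate the trajectories of Lemma \ref{lem.mix}, starting from $Y_0$. The $j$-th interval multiplies the norm of the state by at most $2^{-j^3}$. Throughout that interval,
\[
|Y(t)|_\cX\le2^{j^3}\,4^{10(n+1)(\sqrt j+3)j^3}\prod_{i=j_0}^{j-1}2^{-i^3}\ |Y_0|_\cX .
\]
The right-hand side tends to zero as $j\to\infty$. So $Y(t)\to0$ in $L^2(\Omega;\cX)$ as $t\to T_*$. Extending $Y$ by zero to $[T_*,T]$ gives a finite energy trajectory with $Y(T)=0$.
\end{proof}

\end{document}
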